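# THE VARIATION OF MINIMIZERS OVER NESTED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $x_i$ minimize $f-\xi$ over the $i$th member of a decreasing sequence of closed convex sets in $\mathbb R^d$, where $\xi$ is linear and $f$ is convex, lower semicontinuous and finite at a common point of the sets. We ask how far the points $x_i$ travel. For almost every $\xi$ that makes $f-\xi$ coercive, we show that the increments of $(x_i)$ are square summable, and that its $\psi$-variation is finite for any given gauge $\psi$ with $\int_0^1\psi(t)t^{-3}\,dt<\infty$. For $d\ge2$ the exponent and the integral test are both exact. The estimates come from dimension-free inequalities for Gaussian perturbations, which also apply in separable reflexive spaces when distance is measured by the covariance seminorm. They have no analogue for Baire category: for each gauge $\psi$ there are nested polygons on which a generic continuous convex function has $\sum\psi(\|x_{i+1}-x_i\|)=\infty$.

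## 1. Introduction

In a reflexive Banach space $X$, consider closed convex sets and a convex lower semicontinuous function satisfying

$$C_1\supset C_2\supset\cdots,\qquad f:C_1\to\mathbb R\cup\{\infty\},\qquad f(y)<\infty\ \text{ for some } y\in C_\infty=\bigcap_iC_i. \tag{1.1}$$

If $f$ is coercive, that is, has bounded sublevel sets, then it has a minimizer $x_i$ on each $C_i$. Strong convergence of $(x_i)$ was proved for distance functions in suitable spaces by Israel and Reich [8] and by Semple [15]. Howlett and Zaslavski [7] proved it for all $f$ outside a $\sigma$-porous subset of a complete metric space of coercive convex functions.

Here we ask how much the minimizers of a typical problem move along the way. No rate in terms of $i$ can be expected, since each set may be repeated many times. It is therefore natural to use quantities that are unaffected by repetition.

A *gauge* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For a finite or infinite sequence $x=(x_i)$ in a space with a pseudometric $\rho$, put

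$$S_\psi(x)=\sum_i\psi\big(\rho(x_i,x_{i+1})\big),\qquad V_\psi(x)=\sup_{i_1<i_2<\dots<i_n}\ \sum_k\psi\big(\rho(x_{i_k},x_{i_{k+1}})\big). \tag{1.2}$$

When $\psi(t)=t^p$ we write $S_p$ and $V_p$. The number of $\delta$-jumps, $N_\delta(x)$, is the supremum of those $n$ for which there are indices $s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ with $\rho(x_{s_k},x_{t_k})\ge\delta$ for all $k$.

The answer depends on the meaning of "typical". In the sense of Baire category there is no estimate at all. If instead we perturb $f$ by a random linear functional, as in [6], then the minimizers obey analogues of Doob's upcrossing inequality and of the variation and jump inequalities for martingales [11, 13].

The analogy fails at the endpoint. By Taylor's theorem [17] and Skorokhod embedding, a real $L^2$-bounded martingale has finite $V_\psi$ when $\psi(t)=t^2/\log\log(1/t)$ near $0$. Minimizers can have infinite $V_\psi$ for almost every perturbation even when $\psi(t)=t^2/\log(1/t)$ near $0$.

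Three lines of earlier work are close to this question.

First, if $f$ is $\mu$-strongly convex, then $\|x_j-x_i\|^2\le(2/\mu)(f(x_j)-f(x_i))$ for $i<j$, so $V_2(x)<\infty$. This standard estimate underlies the movement bounds of Sarkar and Chakrabartty [14], who also treat objectives that grow linearly away from their minimizers. We make neither assumption.

Second, in nested convex body chasing [3, 5] one chooses points of the sets $C_i\subset\mathbb R^d$ so as to obtain a short path. For instance, the Steiner point, which is an *average* of minimizers of linear functionals, travels a finite distance through nested compact convex sets. Such results do not bound the movement of the individual minimizers.

Third, random perturbations are known to make a minimizer unique [9] and stable [1, 16]. The sharpest dimension-free result we know is due to Ota [12]. In the notation of Section 2, it gives for continuous objectives $f_i$ the one-step bound
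$$\mathbb E\rho(x_i,x_{i+1})^2\le4\operatorname{osc}(f_{i+1}-f_i)\,\mathbb E\max W.$$
This gives no information when a constraint is added. Even for a bounded increasing sequence $(f_i)$, the sum of these bounds can diverge. Theorem 2.1 bounds the whole sum using only the total increase of the optimal *value*. It also controls jumps between indices that depend on the perturbation.

The Gaussian rotation in Lemma 4.1 is a known device. It was applied to near-maximizers in [4, 12], and the rotated value function and its semiconvexity appear in [12]. The passage from jumps to variation is standard in martingale theory. We combine these tools with a crossing inequality and an energy estimate for monotone sequences of convex functions, and we give a recursive construction showing that the outcome is exact.

## 2. The main results

The basic inequalities need no convexity. Let $T$ be a nonempty compact metric space and let $W$ be a centered Gaussian random element of $C(T)$. Write $\operatorname{osc}W=\max W-\min W$ and set

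$$\rho(x,y)^2=\mathbb E\,(W(x)-W(y))^2,\qquad \omega^2=\mathbb E\,(\operatorname{osc}W)^2 . \tag{2.1}$$

By the equivalence of Gaussian moments [10, Corollary 3.2], $\omega$ is finite and comparable to the Gaussian width $\mathbb E\max W$. Let $D$ be the $\rho$-diameter of $T$.

A sequence $f_1\le f_2\le\cdots$ of lower semicontinuous functions $T\to\mathbb R\cup\{\infty\}$, none identically $\infty$, is called *admissible* if

$$\Delta=\sup_i\,\min f_i-\min f_1<\infty. \tag{2.2}$$

The main example is $f_i=f$ on $C_i$ and $f_i=\infty$ elsewhere. Finite sequences are extended by repeating the last term.

**Theorem 2.1.** (i) *Let $(f_i)$ be admissible and let $x_i$ minimize $f_i-W$ on $T$. Almost surely the distances $\rho(x_i,x_j)$ do not depend on the choice of minimizers. With respect to $\rho$, for each $\delta>0$ and each gauge $\psi$,*

$$\mathbb E\,S_2(x)\le6\,\omega(\omega+\Delta), \tag{2.3}$$

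$$\delta^2\,\mathbb E\,N_\delta(x)\le70\,\omega(\omega+\Delta), \tag{2.4}$$

$$\mathbb E\,V_\psi(x)\le750\,\omega(\omega+\Delta)\int_0^{2D}\frac{\psi(t)}{t^3}\,dt. \tag{2.5}$$

(ii) *There is an absolute constant $c>0$ such that, for every $T$, $W$ and $\Delta_0\ge0$, some admissible sequence with $\Delta\le\Delta_0$ satisfies $\mathbb E\,S_2(x)\ge c\,\omega(\omega+\Delta_0)$.*

Thus (2.3) has the correct order for every process $W$.

**Corollary 2.2.** *Let $X$ be separable and reflexive, assume (1.1), and let $\xi$ be a centered Gaussian random element of $X^*$. Measure distance by the seminorm $(\mathbb E\,\xi(x)^2)^{1/2}$. Let $\psi$ be a gauge with $\int_0^1\psi(t)t^{-3}dt<\infty$. Then, almost surely on the event that $f-\xi$ is coercive on $C_1$, any minimizers $x_i$ of $f-\xi$ on $C_i$ satisfy $S_2(x)<\infty$ and $V_\psi(x)<\infty$.*

In Euclidean space we can determine exactly which gauges work.

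**Theorem 2.3.** *Let $X=\mathbb R^d$ with $d\ge2$, let $\psi$ be a gauge, and let $\Phi$ be either $S_\psi$ or $V_\psi$. Consider the following property.*

(P) *Whenever (1.1) holds, for Lebesgue almost every $\xi$ such that $f-\xi$ is coercive on $C_1$, the minimizers $x_i$ of $f-\xi$ on $C_i$ satisfy $\Phi(x)<\infty$.*

*For $\Phi=S_\psi$, property* (P) *holds if and only if*

$$\limsup_{t\to0}\psi(t)/t^2<\infty. \tag{2.6}$$

*For $\Phi=V_\psi$, it holds if and only if*

$$\int_0^1\frac{\psi(t)}{t^3}\,dt<\infty. \tag{2.7}$$

*If the relevant condition fails, then there are planar convex polygons $C_i$ decreasing to $\{0\}$ such that, with $f=0$, we have $\Phi(x)=\infty$ for almost every $\xi$.*

In particular, $S_2$ and all $V_p$ with $p>2$ are finite almost everywhere, whereas the length $S_1$ and the variation $V_2$ can be infinite almost everywhere.

The last theorem shows that null sets cannot be replaced here by $\sigma$-porous sets. For compact $C_1$, let $\mathcal M_2$ be the space of continuous convex functions on $C_1$ that majorize a prescribed function $\varphi$, with the topology of uniform convergence. This is the space so denoted in [7].

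**Theorem 2.4.** *Let $\psi$ be a gauge and let $Z$ be a subset of the unit circle of length zero. There are planar convex polygons $C_i$ decreasing to $\{0\}$ with the following properties.*

(a) *For each $\xi\neq0$ with direction in $Z$, every sequence of minimizers of $-\xi$ on the sets $C_i$ has $S_\psi(x)=\infty$.*

(b) *For each $f$ in a dense $G_\delta$ subset of $\mathcal M_2$, every sequence of minimizers of $f$ on the sets $C_i$ has $S_\psi(x)=\infty$.*

*Remark 2.5.* The seminorm in Corollary 2.2 cannot in general be replaced by the norm. In $\ell^2$, let $f=0$ and let $C_i$ consist of the points of the unit ball whose first $i-1$ coordinates vanish. Suppose that $\xi$ has infinite support, and put $t_i^2=\sum_{j\ge i}\xi_j^2$. Then $\sum\|x_{i+1}-x_i\|^2=2\sum(1-t_{i+1}/t_i)$, which diverges because $t_i\to0$.

On the other hand, $\rho$ is the norm distance when $T$ is a compact subset of a Hilbert space on which the isonormal process $W$ has continuous paths. An example is an ellipsoid with square summable semiaxes $a_j$, for which $\omega^2=4\sum a_j^2$.

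*Remark 2.6.* Theorem 2.1 also covers penalty and central paths, which can have infinite length or fail to converge [2]. Let $T\subset\mathbb R^d$ be compact and convex, let $f$ be continuous and convex, and let $B:T\to[0,\infty]$ be proper, lower semicontinuous and strictly convex on its domain. The minimizer $x(\mu)$ of $f+\mu B-\xi$ is continuous in $\mu\in(0,1]$. Apply (2.5) to finite sets of rational parameters and use monotone convergence. It follows that, for almost every $\xi$, the path $x(\cdot)$ has finite $p$-variation for all $p>2$.

## 3. Auxiliary results

The first lemma plays the role of Doob's upcrossing inequality.

**Lemma 3.1.** *Let $g_1\ge g_2\ge\cdots$ be convex functions on a bounded open interval $J$, with $g_1-g_i\le H$ for all $i$. Suppose that all their derivatives take values in an interval $A$ of length $L$. Then*

$$\int_JN_\delta\big((g_i'(u))_i\big)\,du\le\frac{8LH}{\delta^2}. \tag{3.1}$$

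*Proof of Lemma 3.1.* For $a<b$, define $U_{a,b}(u)$ in the same way as $N_\delta$, but counting pairs $(s,t)$ for which one of $g_s'(u),g_t'(u)$ is at most $a$ and the other is at least $b$. Put

$$g_i^*(z)=\sup_{v\in J}\,(zv-g_i(v)),\qquad m_i=\frac{g_i^*(b)-g_i^*(a)}{b-a}.$$

The functions $g_i^*$ are finite and convex. They increase with $i$, by at most $H$ in total. Hence $\sum_i|m_{i+1}-m_i|\le2H/(b-a)$.

Let $u$ be a point at which all $g_i$ are differentiable and which differs from all $m_i$. The convex function $z\mapsto g_i^*(z)-uz$ attains its minimum at $g_i'(u)$. Thus $g_i'(u)\le a$ implies $m_i>u$, and $g_i'(u)\ge b$ implies $m_i<u$. Each counted pair $(s,t)$ therefore gives an index $i$, $s\le i<t$, with $u$ between $m_i$ and $m_{i+1}$. Consequently

$$\int_JU_{a,b}(u)\,du\le\frac{2H}{b-a}. \tag{3.2}$$

A $\delta$-jump crosses $[a,a+\delta/2]$ for all $a$ in a subinterval of $A$ of length $\delta/2$. So $(\delta/2)N_\delta\le\int_AU_{a,a+\delta/2}\,da$. Integrating in $u$ and using (3.2) gives (3.1). □

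In what follows, an integral without limits is taken over $[0,2\pi]$.

**Lemma 3.2.** *Let $h\ge k$ be Lipschitz $2\pi$-periodic functions.*

(a) *If $h(\theta)+R\theta^2/2$ is convex, then*

$$\int(h'-k')^2\le\int k'^2-\int h'^2+2R\int(h-k). \tag{3.3}$$

(b) *Put $Q(g)=\int(g^2-g'^2)$. If $h=\max\{k,p\}$ with $p(\theta)=a\cos\theta+b\sin\theta$, then*

$$\int(h'-k')^2\ge Q(h)-Q(k). \tag{3.4}$$

*Proof of Lemma 3.2.* Let $\eta=h-k\ge0$. In (a), the measure $h''$ is at least $-R\,d\theta$, so integration by parts gives $\int h'\eta'\le R\int\eta$. Now use $\eta'^2=k'^2-h'^2+2h'\eta'$.

In (b), we have $h=p$ on the open set $\{\eta>0\}$, and $\eta'=0$ almost everywhere outside it. Since $p''=-p$,
$$\int(h\eta-h'\eta')=\int(p\eta-p'\eta')=0.$$
Hence $Q(k)=Q(h)+Q(\eta)$, and $Q(h)-Q(k)=-Q(\eta)\le\int\eta'^2$. □

We next prepare the examples. A *chain* on a compact interval is a finite sequence $G=(g_0\ge g_1\ge\dots\ge g_n)$ of continuous convex functions, each with finitely many affine pieces. Its *path* at $u$ is $G'(u)=(g_0'(u),\dots,g_n'(u))$. We ignore finitely many values of $u$. We also ignore consecutive repetitions in a path, which affect neither $S_\psi$ nor $V_\psi$.

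For $b>0$, a *$b$-chain* is a chain on $[0,1]$ with $g_0=0$, $g_n(u)=b(u-1)$, and all slopes in $[0,b]$.

**Lemma 3.3.** *Let $(g,\tilde g)$ be a chain on $J$. Suppose that on $I=[\alpha,\beta]\subset J$ the two functions are affine, with slopes $p$ and $p\pm b$. Let $\Gamma=(\gamma_j)$ be a $b$-chain. Then there is a chain from $g$ to $\tilde g$ with the following properties.*

(a) *On $I$ its path is $p\pm\Gamma'(\tau(u))$, where $\tau$ is an affine bijection of $I$ onto $[0,1]$.*

(b) *Outside $I$ its members have the form $\max\{\tilde g,g-c\}$, with $c\in[0,\infty]$ nondecreasing along the chain. In particular its path there is $(g'(u),\tilde g'(u))$.*

*Proof of Lemma 3.3.* The reflection $u\mapsto-u$ reduces the minus sign to the plus sign. Let $\ell$ and $\tilde\ell$ be the affine functions that agree with $g$ and $\tilde g$ on $I$, and let $c=g(\beta)-\tilde g(\beta)\ge0$. Then
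$$\tilde\ell(u)=\ell(u)-c+b(u-\beta).$$

Put $\tau(u)=(u-\alpha)/(\beta-\alpha)$ and $\eta_j=(\beta-\alpha)\,\gamma_j\circ\tau$ on $I$. Extend $\eta_j$ by the constant $\eta_j(\alpha)$ on the left and by $b(u-\beta)$ on the right. The functions $\eta_j$ are convex and decrease with $j$. Set

$$c_j=c-\eta_j(\alpha),\qquad G_j=\max\{\tilde g,\ g-c_j,\ \ell-c+\eta_j\}. \tag{3.5}$$

To the left of $I$ the third term equals $\ell-c_j\le g-c_j$. To the right it equals $\tilde\ell\le\tilde g$. On $I$ it is the largest of the three, because $\eta_j(u)\ge\max\{\eta_j(\alpha),b(u-\beta)\}$ there. Hence $(g,G_0,G_1,\dots,\tilde g)$ is a chain with the required properties. □

**Proposition 3.4.** *Let $G$ be a chain on $[0,1]$. For each of the finitely many nonzero step lengths $b$ in its paths, fix a $b$-chain $\Gamma_b$. Then there is a chain with the same first and last members whose path at a uniform random point has the following law: take the path of $G$ at a uniform point, and replace each step from $p$ to $p\pm b$ by $p\pm\Gamma_b'(v)$, with a new independent uniform $v$ for each step.*

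*Proof of Proposition 3.4.* Consider first a chain $(g,\tilde g)$ and nonoverlapping intervals $I_1,\dots,I_r$, on each of which both functions are affine with slopes differing by one of the given lengths. We claim that functions can be inserted between $g$ and $\tilde g$ so that the path is unchanged outside these intervals, while each $I_k$ splits into finitely many subintervals on which the path is as in Lemma 3.3(a).

We use induction on $r$, the case $r=0$ being trivial. Apply Lemma 3.3 on $I_1$. Take two consecutive members of the resulting chain, with constants $c\le c'$ as in (b). For $k\ge2$, their slopes on $I_k$ differ only on
$$I_k\cap\{c<g-\tilde g<c'\}.$$
This set is an interval, and on it the two members equal $g-c$ and $\tilde g$. So each consecutive pair has at most $r-1$ intervals left to treat, and the induction hypothesis proves the claim.

Now treat the consecutive pairs of $G$ one at a time. At each stage, partition $[0,1]$ into intervals on which all members of $G$, and all functions inserted so far, are affine. Apply the claim to those intervals on which the slopes of the current pair differ. Conditionally on any such interval, the newly inserted path has the law of $p\pm\Gamma_b'(v)$, while the rest of the path is constant. This gives the stated law. □

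## 4. Proofs of the main results

We first reduce Theorem 2.1 to functions of one variable. Fix $y_0\in T$. Replacing $W$ by $W-W(y_0)$ changes neither $\rho$, nor $\omega$, nor the minimizers, so we assume $W(y_0)=0$. Let $\widetilde W$ be an independent copy of $W$ and put

$$W_\theta=W\cos\theta+\widetilde W\sin\theta,\qquad R=\max_\theta\operatorname{osc}W_\theta,\qquad h_i(\theta)=\max_T\,(W_\theta-f_i). \tag{4.1}$$

Since $R^2\le(\operatorname{osc}W)^2+(\operatorname{osc}\widetilde W)^2$, we have $\mathbb ER^2\le2\omega^2$. Also $|W_\theta|\le R$, $\partial_\theta W_\theta=W_{\theta+\pi/2}$ and $\partial_\theta^2W_\theta=-W_\theta$. It follows that each $h_i$ is $R$-Lipschitz, that $h_i+R\theta^2/2$ is convex, and that

$$h_1\ge h_2\ge\cdots\ge h_1-(R+\Delta). \tag{4.2}$$

**Lemma 4.1.** *Almost surely the distances $\rho(x_i,x_j)$ are independent of the choice of minimizers, and*

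$$\mathbb E\,S_2(x)=\frac1{2\pi}\,\mathbb E\sum_i\int(h_i'-h_{i+1}')^2, \tag{4.3}$$

$$0.31\,\mathbb E\,N_\delta(x)\le\frac1{2\pi}\,\mathbb E\int N_\delta\big((h_i'(\theta))_i\big)\,d\theta. \tag{4.4}$$

*Proof of Lemma 4.1.* By the rotation invariance of $(W,\widetilde W)$, the law of $(h_i(\theta+\cdot))_i$ does not depend on $\theta$. Lipschitz functions are differentiable almost everywhere, so by Fubini's theorem all the $h_i$ are almost surely differentiable at $0$.

For any minimizer $x_i$, the function $\theta\mapsto W_\theta(x_i)-f_i(x_i)$ touches $h_i$ from below at $0$. Therefore $h_i'(0)=\widetilde W(x_i)$.

Fix $W$ outside a null set and choose any minimizers. Conditionally on $W$, the variable $h_s'(0)-h_t'(0)$ is then centered Gaussian with variance $\rho(x_s,x_t)^2$. Hence these distances are measurable functions of $W$ that do not depend on the choice, and
$$\mathbb ES_2(x)=\mathbb ES_2\big((h_i'(0))_i\big).$$

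A centered Gaussian variable of variance at least $\delta^2$ has modulus at least $\delta$ with probability greater than $0.31$. Applying this to each pair in a family of $\delta$-jumps of $x$ gives
$$\mathbb E\big[N_\delta\big((h_i'(0))_i\big)\mid W\big]\ge0.31\,N_\delta(x).$$
Finally, stationarity allows us to replace the expectation at $\theta=0$ by its average over $\theta$. □

*Proof of Theorem 2.1.* (i) Sum (3.3) over the pairs $(h_i,h_{i+1})$. The right-hand sides telescope, so by (4.2),

$$\frac1{2\pi}\sum_i\int(h_i'-h_{i+1}')^2\le R^2+2R(R+\Delta).$$

The expectation of the right-hand side is at most $6\omega^2+2\sqrt2\,\omega\Delta$. Thus (4.3) gives (2.3).

Next apply Lemma 3.1 to $g_i=h_i+R\theta^2/2$ on $(0,2\pi)$, with $L=2(1+\pi)R$ and $H=R+\Delta$. The sequences $(g_i'(\theta))_i$ and $(h_i'(\theta))_i$ have the same increments. By (4.4),

$$0.31\,\delta^2\,\mathbb EN_\delta(x)\le\frac{8(1+\pi)}{\pi}\,\mathbb E\,R(R+\Delta)\le21.1\,\omega(\omega+\Delta).$$

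This proves (2.4).

For (2.5) we may assume $D>0$. Put $a_k=2^{-k}D$. Sorting the increments of a subsequence by size gives
$$V_\psi(x)\le\sum_{k\ge0}\psi(a_k)N_{a_k/2}(x).$$
Now use (2.4) and the bound $\psi(a)/a^2\le\frac83\int_a^{2a}\psi(t)t^{-3}dt$.

(ii) We may assume $\omega>0$. Since $\operatorname{osc}W=\max W+\max(-W)$, we have $\mathbb E(\max W)^2\ge\omega^2/4$. Choose a finite set $F=\{y_1,\dots,y_n\}$ with $y_n=y_0$ and $\mathbb E(\max_FW)^2\ge\omega^2/5$. Put $F_i=\{y_i,\dots,y_n\}$ and $k_i(\theta)=\max_{F_i}W_\theta$. Then $k_n=0$, and summing (3.4) gives

$$\sum_{i<n}\int(k_i'-k_{i+1}')^2+\int(k_1'-k_n')^2\ge\int k_1^2. \tag{4.5}$$

Take the zero objective with the constraint sequence $(F_1,F_2,\dots,F_n)$ or $(F_1,F_n)$. Both have $\Delta=0$. By (4.3) and (4.5), one of them has $\mathbb ES_2(x)\ge\omega^2/10$.

To repeat this construction we use finite penalties. By the equivalence of Gaussian moments, $\mathbb ER^4\le\kappa\omega^4$ with an absolute constant $\kappa$. Let $\lambda=(10\kappa)^{1/2}\omega$. Define $e_i$ to be $0$ on $F_i$, $\lambda$ on $F\setminus F_i$, and $\infty$ elsewhere. Consider the increasing block

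$$e_1,\ e_2,\ \dots,\ e_n,\ \lambda+e_1,\ \lambda+e_n .$$

On the event $\{R<\lambda\}$ we have $\max_T(W_\theta-e_i)=k_i(\theta)$ for all $\theta$. By (4.5), the contribution of the block to (4.3) is at least

$$\mathbb E\Big[1_{\{R<\lambda\}}\frac1{2\pi}\int k_1^2\Big]\ge\frac{\omega^2}5-\frac{\mathbb ER^4}{\lambda^2}\ge\frac{\omega^2}{10}.$$

If $m=\lfloor\Delta_0/(2\lambda)\rfloor\ge1$, concatenate $m$ copies of the block, raised by $0,2\lambda,4\lambda,\dots$. The result is admissible, with $\Delta\le\Delta_0$. In all cases we therefore obtain $\mathbb ES_2(x)\ge\max\{1,m\}\,\omega^2/10$, which is at least $c\,\omega(\omega+\Delta_0)$. □

*Proof of Corollary 2.2.* Take $y$ as in (1.1). For an integer $m\ge\|y\|$, the set $T_m=\{x\in C_1:\|x\|\le m\}$ is compact and metrizable in the weak topology. The restriction of $\xi$ is a centered Gaussian element of $C(T_m)$. The functions equal to $f$ on $C_i\cap T_m$ and to $\infty$ elsewhere are weakly lower semicontinuous. They form an admissible sequence, since their minima are at most $f(y)$.

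By Theorem 2.1, the conclusions hold almost surely for all these truncated problems. If $f-\xi$ is coercive, then its sublevel set at height $f(y)-\xi(y)$ lies in some $T_m$. For that $m$, the original and truncated problems have the same minimizers for every $i$. □

The examples for Theorem 2.3 are built from the following chain. The symbol $\nearrow$ denotes a nondecreasing portion of a path.

**Lemma 4.2.** *Let $b>0$, and let $K\ge1$ and $M\ge3$ be integers. There is a $b$-chain whose path at a uniform point has, on an event of probability $1-2/M$, the form*

$$0,\quad \tfrac b2\nearrow bY,\quad 0,\quad \tfrac b2\nearrow b. \tag{4.6}$$

*Conditionally on this event, $Y$ has the law of $K/\lceil Ks\rceil$ with $s$ uniform on $(1,2)$. For $K=1$ the path (4.6) is $0,\frac b2,0,\frac b2,b$.*

*Proof of Lemma 4.2.* We work on $[0,M]$. The rescaling $g\mapsto g(M\,\cdot)/M$ preserves slopes and returns us to $[0,1]$.

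Start with the zero function. For $m=M,M-1,\dots,2$, let round $m$ consist of the functions

$$g_{m,j}(u)=b\max\Big\{u-M,\ \ m-M+\frac Kj(u-m),\ \ m-1-M\Big\},\qquad j=2K,2K-1,\dots,K.$$

End with $b(u-M)$. The function $g_{m,j}$ has slope $0$ for $u<m-j/K$, slope $bK/j$ on $(m-j/K,m)$, and slope $b$ for $u>m$.

The functions decrease within each round. Moreover,
$$g_{m,2K}\le b\max\{u-M,m-M\},\qquad g_{m,K}=b\max\{u-M,m-1-M\}.$$
Hence the whole list is a chain.

Let $u=m-s$ with $3\le m\le M$ and $1<s<2$. Before round $m$ the slope at $u$ is $0$. During round $m$ it takes the values $bK/j$ for $j=2K,\dots,\lceil Ks\rceil$ and then returns to $0$. During round $m-1$ it takes all the values $bK/j$, from $b/2$ to $b$. Afterwards it stays at $b$. These points $u$ fill $(1,M-1)$ up to a finite set. □

As $K\to\infty$ we have $\mathbb EY^2\to\frac12$. So, in the limit, the three long steps in (4.6) retain on average the full quadratic size $b^2$, and the final ascent from $b/2$ to $b$ is gained for free. The next lemma collects this gain at every scale.

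**Lemma 4.3.** *Suppose either that $\Phi=S_\psi$ and (2.6) fails, or that $\Phi=V_\psi$ and (2.7) fails. Then for every $b>0$,*

$$\Lambda(b):=\inf\Big\{\int_0^1e^{-\Phi(\Gamma'(u))}\,du\ :\ \Gamma\text{ is a }b\text{-chain}\Big\}=0. \tag{4.7}$$

*Proof of Lemma 4.3.* Multiplying chains by constants shows that $\Lambda$ is nonincreasing. When paths are joined end to end, $S_\psi$ is additive and $V_\psi$ is superadditive. Note also that Proposition 3.4 turns a $b$-chain into a $b$-chain.

Apply that proposition to the chain of Lemma 4.2 with $K=1$, inserting nearly optimal $(b/2)$-chains. Letting $M\to\infty$, we get

$$\Lambda(b)\le\Lambda(b/2)^4. \tag{4.8}$$

Assume that $\Lambda(b_0)>0$ for some $b_0$, and put $l=-\log\Lambda$ on $(0,b_0]$. The function $l$ is nondecreasing, and $l(b)\ge4l(b/2)$ by (4.8). Hence

$$0\le l(b)\le Cb^2\quad(0<b\le b_0),\qquad C=4l(b_0)/b_0^2. \tag{4.9}$$

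The $b$-chain with only two members shows that $l(b)\ge\psi(b)$. So (2.6) holds, which is a contradiction when $\Phi=S_\psi$.

Now let $\Phi=V_\psi$. Apply Proposition 3.4 to the chain of Lemma 4.2 with general $K$, again inserting nearly optimal chains. In (4.6) we use the two steps from $0$ to $b/2$ and the step from $bY$ to $0$. The final ascent contributes at least $\psi(b/2)$ to $V_\psi$, however it has been refined. Letting $M\to\infty$ gives

$$\Lambda(b)\le e^{-\psi(b/2)}\Lambda(b/2)^2\int_1^2\Lambda\big(bK/\lceil Ks\rceil\big)\,ds. \tag{4.10}$$

Since $\Lambda$ is bounded and monotone, the integral tends to $\int_1^2\Lambda(b/s)\,ds$ as $K\to\infty$.

Take logarithms, and use $-\log z\ge1-z$ together with $1-e^{-t}\ge t-t^2/2$ for $t\ge0$. By (4.9), for $b\le b_0$,

$$l(b)\ge\psi(b/2)+2l(b/2)+\int_1^2l(b/s)\,ds-\frac{C^2b^4}2 .$$

Put $q(b)=l(b)/b^2\in[0,C]$. Because $\int_1^2s^{-2}ds=\frac12$, the last inequality can be written as

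$$\frac{\psi(b/2)}{b^2}\le\frac{q(b)-q(b/2)}2+\int_1^2\frac{q(b)-q(b/s)}{s^2}\,ds+\frac{C^2b^2}2. \tag{4.11}$$

For $1\le s\le2$ and $0<\epsilon<b_0$,

$$\int_\epsilon^{b_0}\big(q(b)-q(b/s)\big)\frac{db}b=\int_{b_0/s}^{b_0}q(b)\frac{db}b-\int_{\epsilon/s}^{\epsilon}q(b)\frac{db}b\le C\log2 .$$

Integrate (4.11) against $db/b$ over $(\epsilon,b_0)$ and let $\epsilon\to0$. We obtain
$$\int_0^{b_0}\psi(b/2)\,b^{-3}\,db\le C\log2+\frac{C^2b_0^2}4.$$
So (2.7) holds, which is a contradiction. □

*Proof of Theorem 2.3.* For sufficiency, apply Corollary 2.2 to a standard Gaussian vector. Its covariance seminorm is the Euclidean norm, and its law is equivalent to Lebesgue measure. Under (2.6), $S_2(x)<\infty$ implies $S_\psi(x)<\infty$.

Suppose now that the relevant condition fails. It is enough to work in the plane, since for planar sets in $\mathbb R^d$ only the projection of $\xi$ onto that plane matters. Let $r_k=2^{-k}$ and $P_k=[-r_k,r_k]^2$.

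By Lemma 4.3, and by Lemma 3.3 with $I=J=[0,1]$, there is a chain $G_k$ from $r_k(1+u)$ to $r_{k+1}(1+u)$, with slopes in $[r_{k+1},r_k]$, such that
$$\int_0^1e^{-\Phi(G_k'(u))}du\le2^{-k}.$$
Summing over $k$, we see that

$$\Phi(G_k'(u))\to\infty\quad\text{for almost every }u\in[0,1]. \tag{4.12}$$

To each member $g$ of $G_k$ associate the polygon

$$P(g)=\{(z_1,z_2)\in P_k:\ vz_1+z_2\le g(v)\text{ for all }v\in[0,1]\}.$$

These polygons decrease along the chain and contain $P_{k+1}$.

Let $g$ be differentiable at $u\in(0,1)$. By convexity, the point $(g'(u),\,g(u)-ug'(u))$ satisfies all the inequalities defining $P(g)$. It belongs to $P_k$ because

$$0\le r_{k+1}(1+u)-r_ku\le g(u)-ug'(u)\le g(0)\le r_k .$$

Hence the maximum of $uz_1+z_2$ on $P(g)$ is $g(u)$. Any maximizer defines a supporting line of $g$ at $u$, so its first coordinate is $g'(u)$. Thus, for $\xi=(u,1)$, the minimizers of $-\xi$ along this block of polygons have $\Phi\ge\Phi(G_k'(u))$.

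Apply to the $k$th block a symmetry of the square, using the eight symmetries cyclically, and concatenate the blocks. The resulting polygons decrease to $\{0\}$. The eight images of the sector $\{t(u,1):t>0,\ 0\le u\le1\}$ cover $\mathbb R^2\setminus\{0\}$, and each is served by infinitely many blocks. By (4.12), $\Phi(x)=\infty$ for almost every $\xi$. □

*Proof of Theorem 2.4.* Enlarge $Z$ to a null set that is dense and invariant under quarter turns. Let $Z_0$ be the null set of those $u\in[-1,1]$ for which $(u,1)$ has direction in $Z$. Put $r_k=10^{-k}$ and $P_k=[-r_k,r_k]^2$. Choose odd integers $n_k$ with $n_k\psi(r_{k+1})\ge k$.

There are finite unions $O_k$ of open subintervals of $(-2,2)$, of total length at most $1/n_k$, such that each point of $Z_0$ lies in $O_k$ for infinitely many $k$ in every residue class modulo $4$. To see this, take a sequence of intervals with summable lengths that covers each point of $Z_0$ infinitely often. For each residue class, cut a tail of this sequence into consecutive finite groups, each starting far enough out to meet its length bound.

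Fix $k$ and write $r=r_{k+1}$. Form a finite sequence $m_0,m_1,\dots$ by visiting the components of $O_k$ from left to right and passing $n_k$ times between the endpoints of each. Then $|m_j|\le2$ and $\sum|m_{j+1}-m_j|\le5$. Put $c_0=8r$ and $c_{j+1}=c_j-r|m_{j+1}-m_j|$, so that $3r\le c_j\le8r$. The trapezoids

$$\{(z_1,z_2):\ |z_1|\le r,\ \ -r\le z_2\le c_j-m_jz_1\} \tag{4.13}$$

decrease with $j$ and lie between $P_{k+1}$ and $P_k$.

For $u\in O_k$, the functional $uz_1+z_2$ has a unique maximizer on each trapezoid, with first coordinate $r\operatorname{sign}(u-m_j)$. This maximizer therefore makes $n_k$ steps of length at least $2r$.

Rotate the $k$th block by $k$ quarter turns, and list $C_1=P_1$ followed by all the blocks. If $\xi$ has direction in $Z$, then for infinitely many $k$ the $k$th block contributes at least $k$ to $S_\psi$. This proves (a).

For (b), let $\mathcal U_n$ be the interior of the set of $f\in\mathcal M_2$ for which every sequence of minimizers has $S_\psi\ge n$. By Baire's theorem it suffices to show that each $\mathcal U_n$ is dense.

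Let $f\in\mathcal M_2$ and $\epsilon>0$. Since $0$ is interior to $C_1$, the function $f$ has a subgradient $-\xi_0$ there. Choose $\xi\ne0$ with direction in $Z$ and $\|\xi-\xi_0\|<\epsilon$, and put

$$g=\max\{f,\ f(0)+\epsilon-\xi\}.$$

As $C_1$ lies in the unit ball, $f\le g\le f+2\epsilon$. In particular $g\in\mathcal M_2$. Near $0$, the function $g$ differs from $-\xi$ by a constant.

Choose $k\ge n$ such that $P_k$ lies in this neighborhood and the $k$th block produces the $n_k$ steps described above for $\xi$. On each of the finitely many trapezoids of that block, $g$ has a unique minimizer. By compactness, if $\tilde g\in\mathcal M_2$ is uniformly close enough to $g$, then its minimizers on these trapezoids lie within $r_{k+1}/2$ of those of $g$. Every sequence of minimizers of $\tilde g$ then has
$$S_\psi\ge n_k\psi(r_{k+1})\ge n.$$
Thus $g\in\mathcal U_n$, and (b) follows. □
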